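# The Price of a Fixed Sampling Order in Sequential Detection of a Correlation Change

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the detection of emerging correlations of size $\rho$ among $p$ Gaussian sources, two of which are observed at a time. The CUSUM policy of Chaudhuri, Fellouris and Tajer visits the pairs in a fixed order and may spend time of order $p^2$ on uncorrelated pairs. We study how much of this search delay can be saved by the choice of the order. For fixed $\rho$ and a correlated cluster of known size $s\le p/2$, the best possible rate is $p^2/s$. We construct a single order whose search delay is $O(p^2\log\log p/\chi)$ for every post-change pattern, where $\chi$ is the chromatic number of the correlation graph ($\chi=s$ for a cluster). No order attains the rate $p^2/s$ for all $s$ at once, and the factor $\log\log p$ in our bound is optimal when $p^{-1/2}\le\rho\le(\log p)^{-\varepsilon}$. Our order repeats pairs within a cycle, and this is necessary: every permutation of the pairs loses a factor of order at least $\sqrt{\log p/\log\log p}$ when $s=\lfloor p^a\rfloor$, $0<a<1/2$. The lower bounds concern orders fixed in advance.

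## I. INTRODUCTION

A monitor that can read only a few of its sources has to locate a change before it can confirm it. A simple approach is to test one unit at a time, and to pass to the next unit on a list whenever the log-likelihood ratio drops to zero. This was analyzed for independent streams in [3], for a change in correlation in [1], and for general dependent sources in [2]. It needs neither randomization nor a record of past observations.

In [1] the units are the $\binom p2$ pairs of $p$ Gaussian sources, and the list is an arbitrary permutation of them. The delay bound has a term logarithmic in the false alarm constraint and a *search term*, which is of order $p^2$ unless almost all pairs become correlated. The bound in [2, Remark 4.2] has the same form. The search term dominates when $p$ is large, yet neither bound uses the arrangement of the list.

In this paper we ask how far the search term can be reduced by arranging the list, with repetitions allowed. For fixed $\rho$, suppose that $s\le p/2$ sources become mutually correlated and that $s$ is known. Turán's theorem then gives the optimal rate $p^2/s$. The premise of [1], however, is that $s$ is unknown. We show the following.

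- One explicit order attains the rate $p^2\log\log p/s$ for all $s$. For a general pattern, $s$ is replaced by the chromatic number $\chi$ of the correlation graph (Theorem 5.1).
- For fixed $\rho$, no order attains $p^2/s$ up to a constant for all $s$ (Theorem 4.2). When $p^{-1/2}\le\rho\le(\log p)^{-\varepsilon}$, the factor $\log\log p$ in the bound in terms of $\chi$ is optimal (Theorem 4.3 and Corollary 5.1).
- Permutations do worse. If $s=o(\log p)$, the search term of [1] is asymptotically exact for every permutation. If $s=\lfloor p^a\rfloor$ with $0<a<1/2$, every permutation is slower than our order by an unbounded factor (Theorem 4.1).

These lower bounds do not apply to policies that choose each new pair at random or from the data; see Section VI.

For permutations, the question is related to edge colorings with $r$ colors in which every $s$-set sees every color [8]–[10]. The Erdős–Szemerédi bound $s\gtrsim (r/\log r)\log p$ gains only a constant over Turán's theorem when $r$ is a power of $p$. To go further we adapt the random independent set argument of Shearer [11], in the form used by Bansal, Gupta and Guruganesh [12]. The use of affine planes to cover pairs is classical; see, e.g., [10]. The main difficulty here is different: one sequence must be efficient from every starting point and at every scale. We know of no earlier bounds for that problem.

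## II. PROBLEM FORMULATION

We use the model of [1]. The vectors $\mathbf X(t)\in\mathbb R^p$, $t\in\mathbb N$, are independent and centered Gaussian. Their covariance is $I_p$ up to an unknown time $\nu$ and $\Sigma$ afterwards. A covariance matrix $\Sigma\neq I_p$ is *admissible* if it has unit diagonal and off-diagonal entries in $\{0,\rho\}$, where $\rho\in(0,1)$ is known.

Let $\mathcal A(\Sigma)$ be the set of correlated pairs, viewed as a graph on $[p]$, and let $\chi(\Sigma)$ be its chromatic number. We call $\Sigma$ an *$s$-cluster* if $\mathcal A(\Sigma)$ consists of all pairs within some set of $s\ge2$ sources. Clusters are admissible for every $\rho$ and have $\chi=s$. We set $K:=\binom p2$.

An *order* is a periodic sequence $\pi=(\pi_1,\pi_2,\dots)$ of pairs. It is a *permutation* if it has period $K$ and contains every pair. Given $\gamma\ge2$, the associated policy runs in stages. Stage $n$ samples $\pi_n$ and sums the log-likelihood ratios of correlation $\rho$ against correlation $0$, until the sum leaves $(0,\log\gamma)$. An exit from below starts stage $n+1$, and an exit from above raises the alarm $T$.

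In the absence of a change, $T$ is distributed as Page's CUSUM time [4]. Hence $\mathbb E_\infty[T]\ge\gamma$ for every order.

With $\mathcal F_\nu$ the observed history, Lorden's delay [5] is
$$D^\Sigma(\pi):=\sup_{\nu\ge0}\operatorname{esssup}\ \mathbb E^\Sigma_\nu[T-\nu\mid\mathcal F_\nu,\,T>\nu].$$
We write $\bar D^\Sigma(\pi)$ for the largest expected delay when the change occurs at the beginning of a stage. This is the quantity bounded by the argument in [1]. A change during a stage may add the remainder of that stage, so we keep the two apart.

## III. NOTATIONS AND PRELIMINARIES

Let $p_+$ be the probability that the log-likelihood ratio walk of an uncorrelated pair never becomes positive. Let $p_-$ be the probability that the walk of a correlated pair never becomes negative. The first walk becomes nonpositive after $1/p_+$ steps on average [6, Corollary 8.39]. Let $D_0(\gamma)$ be the expected alarm time when a correlated pair is sampled throughout.

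A *window* is a run of consecutive terms of $\pi$. We identify it with the graph formed by its pairs, and we write $\alpha(\cdot)$ for the independence number. The *gap* $g(\pi,\Sigma)$ is the supremum of the lengths of windows that contain no correlated pair. We denote by $g_s(\pi)$ its maximum over $s$-clusters. Thus $g_s(\pi)\ge w$ if and only if some window of length $w$ has $\alpha\ge s$.

The *search delay* is
$$W(\pi,\Sigma):=\frac1{p_+}\max_n\sum_{j\ge n}\mathbb 1\{\pi_j\notin\mathcal A(\Sigma)\}\,(1-p_-)^{h(n,j)},$$
where $h(n,j)$ counts the correlated terms among $\pi_n,\dots,\pi_{j-1}$. Suppose that every window of length $w$ has at least $h>0$ correlated terms. Summing over successive windows gives the upper bound in
$$\frac{g(\pi,\Sigma)}{p_+}\le W(\pi,\Sigma)\le\frac{w-h}{p_+\left(1-(1-p_-)^h\right)},\tag{1}$$
and the lower bound is immediate. For a permutation, the choice $w=K$, $h=|\mathcal A(\Sigma)|$ recovers the search term of [1, Theorem 5.1]. The choice $w=g+1$, $h=1$ shows that $W$ and $g$ are comparable for fixed $\rho$.

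*Lemma 3.1:* We have $\bar D^\Sigma(\pi)\le D_0(\gamma)+W(\pi,\Sigma)$. If $g=g(\pi,\Sigma)$ is finite, the difference between the two sides vanishes as $\gamma\to\infty$. Moreover, with positive constants that depend only on $\rho$,
$$c_\rho\left(\log\gamma+\min\{g,\gamma\}\right)\le D^\Sigma(\pi)\le C_\rho(\log\gamma+g).\tag{2}$$

*Proof:* Let $g<\infty$, and attach an infinite walk to each stage after the change. Let $G$ be the first stage whose walk stays positive. The alarm comes no later than stage $G$.

The time spent on uncorrelated pairs is at most the total length of their excursions before $G$. The mean of this total is the expression maximized in $W$. The time spent on correlated pairs is at most the CUSUM time computed from those stages alone, whose mean is $D_0(\gamma)$.

Both bounds are equalities unless an excursion before $G$ reaches $\log\gamma$. This has probability $O(1/\gamma)$, while the bounds have second moments $O(\log^2\gamma)$. The Cauchy–Schwarz inequality gives the limit.

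A stage in progress ends after expected time $O_\rho(\log\gamma)$, and $D_0(\gamma)=O_\rho(\log\gamma)$. This gives the upper bound in (2).

For the lower bound, note that stage $n$ starts at time $n$ with positive probability, so $D^\Sigma\ge\bar D^\Sigma$. An uncorrelated stage raises the alarm with probability at most $1/\gamma$. Hence
$$\bar D^\Sigma\ge\sum_{0\le j<g}(1-1/\gamma)^j\ge\tfrac12\min\{g,\gamma\}.$$
Finally, the positive parts of the increments have bounded conditional means, and they sum to at least $\log\gamma$ by time $T$. Thus $\bar D^\Sigma$ is at least a constant times $\log\gamma$. ∎

By Turán's theorem [7], among graphs on $[p]$ with $\alpha<s$, a balanced union of $s-1$ disjoint cliques has the fewest edges. Cycling through those edges therefore minimizes $g_s$, and
$$\min_\pi g_s(\pi)\asymp p^2/s,\qquad 2\le s\le p/2.\tag{3}$$
We also use the theorem in the following form:
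$$\text{a graph on } N\ge2\sigma \text{ vertices with } \alpha\le\sigma \text{ has at least } N^2/(4\sigma) \text{ edges.}\tag{4}$$

## IV. UNIVERSAL LOWER BOUNDS

We begin with the orders used in [1].

*Theorem 4.1:* The following hold uniformly over permutations $\pi$.

(i) If $p\to\infty$ and $2\le s=o(\log p)$, then $g_s(\pi)\sim K$. Moreover, some $s$-cluster satisfies
$$W(\pi,\Sigma)\sim\frac{K-|\mathcal A(\Sigma)|}{p_+\left(1-(1-p_-)^{|\mathcal A(\Sigma)|}\right)}.$$

(ii) There is an absolute constant $c>0$ such that, if $s\ge2$ and $L:=\log(p/s^2)\ge3$, then
$$g_s(\pi)\ge c\,\frac{p^2}{s}\,\min\left\{s,\sqrt{L/\log L}\right\}.$$

*Proof:* (i) Choose $r\to\infty$ with $r^{rs}\le p$, and cut one period into $r$ windows of length at most $\lceil K/r\rceil$. By Ramsey's theorem, some $s$-set has all its pairs in one window. Its cluster has gap $g\ge K-\lceil K/r\rceil$. This gap recurs in every period, so
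$$W\ge\frac{g}{p_+}\sum_{j\ge0}(1-p_-)^{j|\mathcal A(\Sigma)|}.$$
Together with (1), this proves the claim.

(ii) Let $g=g_s(\pi)$ and $r=\lfloor K/(g+1)\rfloor$. If $r\le1$, then $g+1>K/2$ and we are done. Otherwise one period contains $r\ge2$ disjoint windows of length $g+1$. They are edge-disjoint graphs $G_1,\dots,G_r$ with $\alpha(G_i)<s$, so (4) gives $r<2s$.

Put $u=\lceil2s/r\rceil\ge2$. Since $g+1>K/(2r)\ge Ku/(8s)$, it suffices to prove that $L=O(u^2\log u)$.

The graph $G_1$ has average degree at most $p/r$. Let $G$ be an induced subgraph of it with at least $p/2$ vertices and maximum degree at most $2p/r$.

Apply (4) to $G_2,\dots,G_r$. It shows that every vertex set $U$ of $G$ with $|U|\ge2s$ contains at least $|U|^2/(4u)$ nonedges of $G$. Thus, with $\eta=1/(4u)$, at least $\eta|U|$ of its vertices have at least $\eta|U|$ nonneighbors in $U$. Choosing such vertices successively, we see that a set $F$ with $\eta^k|F|\ge2s$ contains at least
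$$(\eta^k|F|/k)^k\tag{5}$$
independent sets of size $k$.

Draw an independent set $I$ of $G$ with probability proportional to $s^{-|I|}$, and independently a uniform vertex $v$. Write $\Gamma(v)$ for the neighborhood of $v$. Since $|I|<s$,
$$\mathbb P(v\in I)\le2s/p,\qquad\mathbb E|I\cap\Gamma(v)|\le4s/r\le2u.$$

Condition on $v$ and on $I'=I\setminus(\Gamma(v)\cup\{v\})$. Let $F$ consist of the vertices of $\Gamma(v)$ that have no neighbor in $I'$. Let $Z\ge1$ be the total weight of the independent subsets of $F$, and let $\mu$ be their weighted mean size. The conditional values of the two quantities above are
$$\frac1{1+sZ}\qquad\text{and}\qquad\frac{\mu sZ}{1+sZ}\ge\frac\mu2.$$
By Markov's inequality, some realization has both values at most three times the respective bounds. For this realization,
$$Z\ge p/(12s^2),\qquad\mu\le12u.$$

Set $y=|F|/s$, $\ell=24u$ and $k=2\ell$. Sets of size at most $\ell$ carry at least half of the weight, so $Z\le2(1+y)^\ell$. If $y\ge2\eta^{-k}$, then (5) gives
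$$(\eta^ky/k)^{2\ell}\le Z\le(4y)^\ell,$$
that is, $y\le4k^2\eta^{-2k}$. In either case $\log(1+y)=O(u\log u)$. Consequently $L\le\log(12Z)=O(u^2\log u)$. ∎

The scale $\sqrt p$ in (ii) is the right one. If $s>2\sqrt p$, take a prime $q\in[s/2,s)$ and place the sources in $\lceil p/q\rceil$ horizontal lines of $\mathbb F_q^2$. For each of the $q$ other directions, form a block of the pairs that have that direction. Distribute the horizontal pairs evenly among these blocks. Each block has at most $p^2/q+1$ pairs and $\alpha\le q<s$. Listing the blocks in turn gives a permutation with $g_s\le4p^2/s$.

We now allow repetitions, so that any single $s$ can be served at the rate (3). The next lemma shows that every order nevertheless has a range of scales on which it behaves like a permutation.

*Lemma 4.1:* Let $M\ge2$ and $d\ge1$ be integers with $4dM^{48Md}\le\sqrt p$. For every order there are $M$ consecutive windows of a common length $w\le p^{3/2}/M$, and a set $V$ of $N=\lceil dp^2/w\rceil$ sources, with the following property. The graphs $H_1,\dots,H_M$ induced on $V$ by these windows are edge-disjoint, and their union has maximum degree at most $96Md$.

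*Proof:* Let $f(w)\in[0,1]$ be the number of distinct pairs in a window of length $w$, divided by $w$ and averaged over the starting points in a period.

Put $J=48Md$ and $w_j=4dpM^j$, so that $w_J\le p^{3/2}$. By telescoping, some $w=w_j$ with $j<J$ has $f(w)-f(Mw)\le1/J$. Hence there are consecutive windows $G_1,\dots,G_M$ of length $w$ whose edge sets satisfy
$$\sum_i|G_i|-\Big|\bigcup_iG_i\Big|\le Mw/J.$$
In particular, at most $Mw/J$ pairs are *repeated*, meaning that they belong to more than one $G_i$.

Choose $2N\le4dp^2/w\le p$ sources uniformly at random. A given pair is chosen with probability at most $(2N/p)^2\le8dN/w$. On average, the chosen set therefore spans at most $8MdN$ edges and at most $N/6$ repeated pairs. By Markov's inequality, some choice spans at most $24MdN$ edges and at most $N/2$ repeated pairs.

Delete one endpoint of each repeated pair, and also the at most $N/2$ vertices of degree above $96Md$. At least $N$ vertices remain, and any $N$ of them form $V$. ∎

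*Theorem 4.2:* As $p\to\infty$,
$$\inf_\pi\ \max_{\sqrt p\le s\le p}\ \frac{s\,g_s(\pi)}{p^2}\to\infty.$$

*Proof:* A *$(C,M,d,\sigma)$-system* consists of edge-disjoint graphs $H_1,\dots,H_M$ on $N\ge d\sigma$ vertices such that

- they have at most $CMN^2/\sigma$ edges in total;
- for every $j$, the union of any $j$ consecutive ones has $\alpha\le\sigma/j$.

Call $C$ *attainable* if, for all integers $M,d\ge2$, such systems exist with arbitrarily large $\sigma$. By (4), every attainable $C$ is at least $1/4$.

Suppose that the theorem fails. Then, for some integer $R$ and arbitrarily large $p$, there is an order with $g_s\le Rp^2/s$ for all $s\ge\sqrt p$. Each of its windows of length $\ell\le p^{3/2}$ has $\alpha\le Rp^2/\ell$. Apply Lemma 4.1 with $Rd$ in place of $d$, and take $\sigma=Rp^2/w\ge\sqrt p$. This shows that $48R$ is attainable.

Let $C_0$ be twice the infimum of the attainable values. We will find $\delta>0$, depending only on $C_0$, such that $C-\delta$ is attainable whenever $C\le C_0$ is. This is a contradiction.

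We use a theorem of Alon, Krivelevich and Sudakov [13]. It states that, for an absolute constant $c_0$, a graph with maximum degree at most $B$ whose neighborhoods each span at most $B^2/f$ edges, where $2\le f\le B^2$, has chromatic number at most $c_0B/\log f$.

Fix $f\ge2$ with $\log f>20c_0C_0$, and put $\delta=C_0/(2f)$. Fix $k\ge4$ so large that
$$\beta:=\frac{k}{k-3}\Big(1-\frac1k\Big)^{-4}\le1+\frac{\delta}{C_0}.$$
Given $M',d'\ge2$, put $M=kM'$ and $a=\lceil20C_0Md'\rceil$. Take a $(C,M,d,\sigma)$-system with $d$ and $\sigma$ sufficiently large, and let $H$ be its union.

Set $\Delta=C_0MN/\sigma$ and $B=\lceil4\Delta\rceil\le5\Delta$. Then $B$ is large because $d$ is, and $B/N$ is small because $\sigma$ is large. Moreover, $\alpha(H)\le C_0N/\Delta$, and at least $N/2$ vertices have degree at most $B$.

*Step 1: dense blocks.* Every set of at least $N/4$ of these low-degree vertices contains $B$ vertices that span more than $B^2/f$ edges. Otherwise [13] would give an independent set of size at least
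$$\frac{N\log f}{4c_0B}>\frac{C_0N}{\Delta}.$$
Extract disjoint blocks of this kind until $N/4$ vertices are covered. Together they contain at least $\Delta N/f=2\delta MN^2/\sigma$ edges. Complete them arbitrarily to $\lfloor N/B\rfloor$ disjoint blocks of size $B$. At most $(C-2\delta)MN^2/\sigma$ edges join different blocks.

*Step 2: one monochromatic set per block.* Give a pair color $i\in[k]$ if it lies in one of $H_{(i-1)M'+1},\dots,H_{iM'}$, and color $0$ if it is not in $H$. This is well defined by edge-disjointness. Since $B/k$ is large, repeated use of Ramsey's theorem finds $t=\lceil(1-1/k)B/a\rceil$ disjoint monochromatic $a$-sets in each block.

Select one of them from each block, uniformly and independently, and let $U$ be the union of the selected sets. Then
$$|U|=a\lfloor N/B\rfloor\ge(1-1/k)^2N/t.$$
An edge between two blocks survives with probability at most $t^{-2}$. Fix a selection in which the number of surviving edges between blocks is at most
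$$(C-2\delta)(1-1/k)^{-4}M|U|^2/\sigma.$$

*Step 3: passing to one color.* For $i\in[k]$, obtain $U_i$ from $U$ by removing the selected sets of color $i$. Every edge of color $i$ within $U_i$ joins different blocks.

The sets $U\setminus U_i$ are disjoint. Hence all but at most one index satisfy $|U_i|\ge|U|/2$, and over these indices $\sum_i|U_i|^2\ge(k-3)|U|^2$. For one of them, the number of edges of color $i$ within $U_i$ is therefore at most
$$\beta(C-2\delta)M'|U_i|^2/\sigma\le(C-\delta)M'|U_i|^2/\sigma.$$
Also $|U_i|\ge aN/(4B)\ge d'\sigma$. Independence numbers do not increase under restriction. So the $M'$ graphs of color $i$, restricted to $U_i$, form a $(C-\delta,M',d',\sigma)$-system. ∎

The repeated use of Ramsey's theorem gives no useful rate. For weak correlations, general patterns can be used to obtain the exact one.

*Theorem 4.3:* There is an absolute constant $c>0$ with the following property. If
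$$R:=\lfloor c\min\{\log\log p,\ \log(1/\rho)\}\rfloor\ge1,$$
then for every order $\pi$ there is an admissible $\Sigma$ with
$$\chi(\Sigma)\ge\sqrt p\qquad\text{and}\qquad g(\pi,\Sigma)>R\,p^2/\chi(\Sigma).$$

*Proof:* Suppose that no such $\Sigma$ exists for $\pi$. Put
$$n=1536R,\qquad M=16^n,\qquad m=(10nM)^2,\qquad d=2Rm.$$
Then $Md=e^{O(R)}$. For small enough $c$, the hypothesis of Lemma 4.1 therefore holds and $97Md\rho\le1$. Let $V,N,w$ and $H_1,\dots,H_M$ be given by the lemma.

For $0\le i\le n$, split $H_1,\dots,H_M$ into runs of $16^i$ consecutive graphs, and call the union of a run a *graph of level $i$*. Write $m_i=16^im$.

Let $H$ be a graph of level $i$, with adjacency matrix $A_H$. Let $\Sigma$ have correlation $\rho$ exactly on the pairs within $V$ that are not in $H$. Such pairs exist, since $N\ge Md\sqrt p$. On $V$ we have
$$\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^{\top}-\rho A_H.$$
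This is positive definite because $\|A_H\|\le96Md$. Thus $\Sigma$ is admissible, and $g(\pi,\Sigma)\ge16^iw$.

Our supposition, together with $\sqrt p\le p^2/(16^iw)$, yields
$$\chi(\Sigma)\le\frac{Rp^2}{16^iw}\le\frac{N}{2m_i}.$$
In other words, $V$ splits into at most $N/(2m_i)$ cliques of $H$. Cut each of them into cliques of size $m_i$, discarding fewer than $m_i$ vertices from each. Call the resulting cliques *marked*. They cover at least $N/2$ vertices.

Let $E_i$ be the set of edges in the marked cliques of all graphs of level $i$. These cliques are edge-disjoint, so
$$|E_i|\ge\frac M{16^i}\cdot\frac N2\cdot\frac{m_i-1}2\ge\frac{MNm}8.\tag{6}$$

We claim that at most half of $E_j$ lies in $\bigcup_{i<j}E_i$. Fix a marked clique $Q$ of level $j$. Its size $z=m_j$ is a perfect square. For a fixed $i<j$, consider the intersections of $Q$ with the marked cliques of level $i$. Any two of these intersections share at most one vertex, and each vertex lies in at most $M$ of them.

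The intersections of size below $2\sqrt z$ thus contain at most $Mz^{3/2}$ pairs in total.

There are fewer than $\sqrt z$ intersections of size at least $2\sqrt z$, since $\sqrt z$ of them would cover at least $2z-z/2>z$ vertices. Their sizes consequently sum to at most $3z/2$. Each has size at most $m_i$, so they contain at most $3zm_i/4$ pairs.

Now sum over $i<j$, using $\sum_{i<j}m_i\le z/15$. The number of pairs of $Q$ that are marked at a lower level is at most
$$nMz^{3/2}+\frac{z^2}{20}\le\frac{3z^2}{20}\le\frac12\binom z2.$$
This proves the claim.

By (6) and the claim, $H_1\cup\dots\cup H_M$ has at least $(n+1)MNm/16>96RMNm$ edges. The degree bound allows only $48MdN=96RMNm$, a contradiction. ∎

## V. PROPOSED ORDER

The proof of Theorem 4.3 shows that, without repetitions, cliques at different scales must be paid for separately. We now let them share their pairs, at the cost of a small fraction of repetitions at each scale.

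Let $p\ge4$, and let $P$ be the power of two with $p\le P<2p$. Set
$$b:=\lceil\log_2\log_2P\rceil,\qquad q:=2^b.$$
Let $\mathcal P$ be a partition of $[P]$ into groups of a common size $n\ge2$. We define a list $\Lambda(\mathcal P)$ of pairs recursively.

- If $n<q^2$, list each pair that lies within a group once.
- If $n\ge q^2$, split each group into $q^2$ equal cells, indexed by $\mathbb F_q^2$. For each of the $q+1$ directions $\theta$, merge the cells of each group along the lines of direction $\theta$. This gives a partition $\mathcal P_\theta$ of $[P]$ into groups of size $n/q$. Concatenate the $q+1$ lists $\Lambda(\mathcal P_\theta)$.

For each power of two $n\in[2,P]$ with $n<q$ or $n>P/q$, fix a partition into groups of size $n$ and repeat its list forever. This produces at most $2b$ periodic sequences. The order $\pi^*$ takes one term from each sequence in turn, skipping pairs that contain an index above $p$. It depends only on $p$.

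*Theorem 5.1:* For every $\rho\in(0,1)$ and every admissible $\Sigma$, with $\chi=\chi(\Sigma)$,
$$g(\pi^*,\Sigma)\le\frac{87\,b\,p^2}{\chi},\qquad W(\pi^*,\Sigma)\le\frac{87\,b\,p^2}{\chi\,p_+\left(1-(1-p_-)^{\chi/2}\right)}.$$

*Proof:* Any two cells of a group lie on a common line. By induction, $\Lambda(\mathcal P)$ contains every pair that lies within a group of $\mathcal P$. The recursion has depth $j\le\log_2P\le q$, so the length of this list is at most
$$(q+1)^j\,\frac{Pn}{2q^j}\le\frac{ePn}2.$$

Next, for every power of two $n\in[2,P]$, one of the periodic sequences is a concatenation of lists $\Lambda(\mathcal P)$ with group size $n$. For $n<q$ this holds by construction. For $n\ge q$, choose $j\ge0$ with $nq^j\in(P/q,P]$. The recursion that starts from size $nq^j$ passes through size $n$, because $nq\ge q^2$.

Let $k$ be the power of two with $\chi/4<k\le\chi/2$, and take $n=P/k$. Every partition into $k$ groups has at least $\chi-k\ge\chi/2$ correlated pairs within groups. Indeed, coloring by group and giving a new color to one endpoint of each such pair yields a proper coloring of $\mathcal A(\Sigma)$.

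Each list with group size $n$ thus contains at least $\chi/2$ correlated pairs. Its length is at most $\ell:=\lfloor8ep^2/\chi\rfloor$. Any $2\ell$ consecutive terms of the corresponding sequence contain a whole list, and so do any $4b\ell$ consecutive terms of the interleaved sequence. Skipping pairs removes no correlated term.

Hence every window of $\pi^*$ of length $4b\ell\le87bp^2/\chi$ has at least $\chi/2$ correlated terms. This bounds the gap, and (1) bounds $W$. ∎

Since $\Sigma$ is positive semidefinite, the adjacency matrix of $\mathcal A(\Sigma)$ has least eigenvalue at least $-1/\rho$. Hoffman's bound [14] states that $\chi\ge1+\lambda_{\max}/|\lambda_{\min}|$ in terms of the adjacency eigenvalues. It gives
$$\chi(\Sigma)\ge\lambda_{\max}(\Sigma)\ge1+2\rho|\mathcal A(\Sigma)|/p.$$
So $\pi^*$ also adapts to the leading eigenvalue and to the number of correlated pairs.

*Corollary 5.1:* (i) Fix $\varepsilon>0$. As $p\to\infty$, uniformly over $p^{-1/2}\le\rho\le(\log p)^{-\varepsilon}$,
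$$\inf_\pi\ \max_{\Sigma:\ \chi(\Sigma)\ge\sqrt p}\ \frac{p_+\,\chi(\Sigma)\,W(\pi,\Sigma)}{p^2}\asymp\log\log p.$$

(ii) Fix $\rho\in(0,1)$ and $a\in(0,1/2)$. Let $s=\lfloor p^a\rfloor$ and $p^2\le\gamma\le e^p$. As $p\to\infty$, the largest Lorden delay over $s$-clusters is
$$O\Big(\frac{p^2}s\log\log p\Big)\ \text{ for }\pi^*,\qquad\Omega\Big(\frac{p^2}s\sqrt{\frac{\log p}{\log\log p}}\Big)\ \text{ for every permutation.}$$

*Proof:* (i) The lower bound follows from Theorem 4.3 and (1).

For the upper bound, let $Y$ be the first nonpositive value of the log-likelihood ratio walk. A change of measure gives $p_-=\mathbb E_\infty[1-e^Y]$. Restricting this expectation to a first-step exit shows that $p_-$ is at least the total variation distance between the two laws of a pair. That distance is at least $\rho/4$, as is seen from the probability that the two coordinates have the same sign.

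Thus $\chi p_-\ge1/4$ whenever $\chi\ge\sqrt p$. The factor $1-(1-p_-)^{\chi/2}$ in Theorem 5.1 is then bounded away from zero.

(ii) Combine (2) with Theorems 4.1(ii) and 5.1. ∎

## VI. DISCUSSION

For fixed $\rho$, the price of not knowing the cluster size is unbounded and at most of order $\log\log p$. We have not determined its exact growth in that case. The matching lower bound requires $\rho\le(\log p)^{-\varepsilon}$ and uses patterns other than clusters.

The restriction to a fixed order matters. If the pair for each stage is drawn afresh and uniformly, the expected time spent on uncorrelated pairs tends to $(K/|\mathcal A(\Sigma)|-1)/(p_+p_-)$ as $\gamma\to\infty$. For a cluster and fixed $\rho$ this is $O(p^2/s^2)$. The results above therefore measure what the absence of randomization costs in the policies of [1], [2], and how much of that cost a well-chosen order recovers.
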